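\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the generalization error bound of $L_2$-re-scale boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$L_2$-re-scale boosting ($L_2$-RBoosting) multiplies the current estimate by $1-2/(k+u)$ before it adds the $k$-th weak learner. Xu, Lin, Wang and Xu bounded its generalization error in terms of $k$ and $u$. This paper gives a short proof of their bound. One induction shows that the $k$-th estimate behaves like a least squares estimate with a squared $l^1$ penalty of weight $1/(k+u)$, although the algorithm contains no penalty. This penalty absorbs the sample error, so that neither covering numbers nor Bernstein-type inequalities are needed. The only result quoted without proof is McDiarmid's inequality. The argument also reduces the dependence on $u$ from exponential to linear. The original statement omits a dependence on the dictionary; we make it explicit and show by an example that it cannot be dropped.
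\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{oosting} builds a regression estimate in stages, adding at each stage the weak learner that is most correlated with the current residual \cite{Friedman,BuhlmannYu}. Its variants differ mainly in how the new learner is weighted against the old ones. Some restrict the step-size \cite{ZhangYu}. The re-scale boosting (RBoosting) of Lin, Wang and Xu \cite{LWX} shrinks the old estimate instead, as in relaxed greedy approximation \cite{BCDD,Temlyakov}.

Xu et al.\ \cite{XLWX} studied RBoosting with the $L_2$ loss and the shrinkage degree $\alpha_k=2/(k+u)$. Their main result \cite[Theorem 3.1]{XLWX} concerns $m$ samples, $n$ weak learners and a regression function $f_\rho\in\mathcal L_1^r$. In the notation recalled below, it states that for all positive integers $k,u$, with probability at least $1-t$,
\begin{multline}\label{original}
\mathcal E(\pi_Mf_k)-\mathcal E(f_\rho)\\
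\leq C(M+\mathcal B)^2\left(\frac{\Gamma_u}{k}+\frac km\log m\log\frac2t+n^{-2r}\right),
\end{multline}
where $\Gamma_u=2^{(3u^2+14u+20)/(8u+8)}$.

The proof in \cite{XLWX} constructs a second greedy sequence at the population level and splits the error into three parts. It then imports an approximation bound, a one-step inequality and a lemma on numerical sequences going back to \cite{Temlyakov}, and two sample error estimates. The shortest earlier argument that we know for a bound of this form is that of Barron et al.\ \cite{BCDD}, who treat a slightly different selection rule and dictionaries of polynomial size. Its deterministic part is brief. Its probabilistic part rests on the relative deviation inequality of Lee, Bartlett and Williamson \cite{LBW}, \cite[Theorem 11.4]{GKKW}, and on VC bounds for the covering numbers of clipped $k$-dimensional spaces.

A lighter tool, the Rademacher average \cite{KP,BM}, has long been applied to boosting algorithms whose $l^1$ norm is restricted by design \cite{ZhangYu,WWES}. RBoosting has no such restriction, and Wang, Guo and Lin \cite{WGL} later truncated its steps in order to supply one. The norm estimate of order $\sqrt k$ in \cite[Proposition 3.3]{XLWX} is not enough: it leads to an error of order $k^{-1}+\sqrt{k/m}$, and hence only to the rate $m^{-1/3}$.

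Our observation is that the lighter tool suffices if the empirical risk and the $l^1$ norm are estimated together. Each iteration lowers the empirical risk of the re-scaled estimate by at least the square of the step-size, and half of this gain pays for the growth of the penalty $\|f_k\|_1^2/(k+u)$. Against this penalty, the sample error is bounded by completing a square. Moreover, $k^{-1}+k/m\geq2m^{-1/2}$, so a deviation inequality of order $m^{-1/2}$ is accurate enough for every $k$. The resulting proof consists of two short lemmas. It needs no auxiliary greedy sequence, no variance estimate and no capacity bound for $k$-term combinations.

Several ingredients are borrowed. The estimate of the empirical risk adapts the relaxed greedy recursion of \cite[Theorem 2.4]{BCDD}. The probabilistic lemma is the symmetrization and contraction argument \cite{LT}, in the form of Meir and Zhang \cite{MZ}, with a negative quadratic term kept inside the supremum as in \cite{LRS}. Greedy methods with an explicit $l^1$ or squared $l^1$ penalty were analyzed in \cite{HCB,SunBach}. Inequalities that turn an iteration count into a penalty are developed for gradient and mirror descent in \cite{PZTT}. For the $L_2$-Boosting flow, \cite{SLL} derives a rate conditional on a bound for the $l^1$ norm. What we add is the penalized inequality for unmodified $L_2$-RBoosting (Lemma \ref{penalty}) and its use to prove (\ref{original}).

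One point in the original statement needs correction. In \cite{XLWX} the constant $C$ is said to depend only on the dimension $d$, and the dictionary may be arbitrarily rich. Read literally, this is false (Proposition \ref{counter}). We prove a bound for every bounded dictionary, with an explicit complexity term. It gives (\ref{original}), for all $k$, $u$ and $t$, for dictionaries of polynomial size. It also gives (\ref{original}) with $C$ depending only on $d$, and no restriction on $n$, for the stumps and four-split trees used in \cite{XLWX}.

Section II recalls the algorithm. Section III states the results, Section IV proves them, and Section V concludes.

\section{$L_2$-Boosting and $L_2$-RBoosting}

Let $(X,Y)$ have distribution $\rho$ on $\mathcal X\times[-M,M]$, where $\mathcal X\subseteq\mathbf R^d$, and let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\geq2$, be an i.i.d.\ sample from $\rho$. Put $\mathcal E(f)=\mathbf E(f(X)-Y)^2$ and $f_\rho(x)=\mathbf E\{Y|X=x\}$, so that
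\begin{equation}\label{excess}
\mathcal E(f)-\mathcal E(f_\rho)=\mathbf E(f(X)-f_\rho(X))^2.
\end{equation}
On $\mathbf R^m$ we use the inner product $\langle v,w\rangle_m=\frac1m\sum_iv_iw_i$ and its norm $\|\cdot\|_m$. Inside these symbols a function stands for its vector of values at $x_1,\dots,x_m$. With $y=(y_i)_{i=1}^m$, the empirical risk is $\mathcal E_D(f)=\|y-f\|_m^2$.

The dictionary $S=\{g_1,\dots,g_n\}$ is a fixed set of measurable functions with $\|g_j\|\leq1$, where $\|\cdot\|$ is the uniform norm. This is the normalization used in \cite[proof of Proposition 3.3]{XLWX}. For $f\in\operatorname{span}(S)$ let
$$
\|f\|_1=\min\Big\{\sum_{j=1}^n|c_j|:f=\sum_{j=1}^nc_jg_j\Big\}.
$$
Then $\|f\|\leq\|f\|_1$ and, for every $v\in\mathbf R^m$,
\begin{equation}\label{dual}
\langle v,f\rangle_m\leq\|f\|_1\max_{g\in S}|\langle v,g\rangle_m|.
\end{equation}
The following is the iteration of \cite[Algorithm 2]{XLWX}.

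\begin{algorithm}[H]\caption{$L_2$-RBoosting}\label{alg}
\begin{algorithmic}
\STATE Step 1 (Initialization): Choose $f_0\in\operatorname{span}(S)$ and an integer $u\geq1$. For $k=1,2,\dots$, put $\alpha_k=2/(k+u)$ and perform Steps 2 and 3.
\STATE Step 2 (Selection): Choose $g_k^*\in S$ maximizing
$$|\langle y-f_{k-1},g\rangle_m|.$$
\STATE Step 3 (Re-scaled update): Set
\begin{align*}
\beta_k&=\langle y-(1-\alpha_k)f_{k-1},g_k^*\rangle_m,\\
f_k&=(1-\alpha_k)f_{k-1}+\beta_kg_k^*.
\end{align*}
\end{algorithmic}
\end{algorithm}

\begin{remark}
Replacing $\alpha_k$ by $0$ gives $L_2$-Boosting. The coefficient $\beta_k$ performs an exact line search when $\|g_k^*\|_m=1$; we only need $\|g_k^*\|_m\leq1$. Ties in Step 2 may be broken by any rule based on $D$ and $S$.
\end{remark}

\section{Theoretical behaviors}

We first state the error bound and then examine how it depends on the dictionary.

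\subsection{Generalization capability and shrinkage degree}

As in \cite{XLWX}, for $r>0$ the condition $f_\rho\in\mathcal L_1^r$ with constant $\mathcal B$ means that some $h\in\operatorname{span}(S)$ satisfies
\begin{equation}\label{prior}
\|h\|_1\leq\mathcal B\quad\mbox{and}\quad\|f_\rho-h\|\leq\mathcal Bn^{-r}.
\end{equation}
We write $\pi_Mf=\max\{-M,\min\{M,f\}\}$ for the clipped estimate. Let $\sigma=(\sigma_i)_{i=1}^m$ consist of independent fair signs, independent of $D$. The complexity of the dictionary is measured by
$$
V=m\,\mathbf E\max_{g\in S}\langle\sigma,g\rangle_m^2.
$$

\begin{theorem}\label{main}
Suppose that (\ref{prior}) holds, and let $f_k$ be given by Algorithm \ref{alg} with $\|f_0\|_1\leq\mathcal B$. For all integers $k,u\geq1$ and all $0<t<1$, with probability at least $1-t$,
\begin{multline}\label{bound}
\mathcal E(\pi_Mf_k)-\mathcal E(f_\rho)\\
\leq(M+\mathcal B)^2\left(\frac{10u}{k}+\frac km\Big(32V+2\log\frac1t\Big)+n^{-2r}\right).
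\end{multline}
In particular, if $V\leq c\log m$, then (\ref{original}) holds with $C=47c+10$.
\end{theorem}

The proof in \cite{XLWX} starts from $f_0=0$, which is always allowed here. Any other starting point is covered by enlarging $\mathcal B$. Compared with (\ref{original}), the bound (\ref{bound}) has $u$ in place of $\Gamma_u$, and the confidence term is added to the complexity term instead of multiplying it. If $V$ stays bounded, $u$ and $t$ are fixed, and $n\geq m^{1/(4r)}$, then $k=\lceil\sqrt m\rceil$ gives the rate $m^{-1/2}$ without a logarithm.

\subsection{Role of the dictionary}

The condition $V\leq c\log m$ is easy to check.

\begin{proposition}\label{examples}
The following estimates hold.
\begin{itemize}
\item[(i)] Always $V\leq2\log(2n)+2$. Hence $V\leq(2a+5)\log m$ if $n\leq m^a$.
\item[(ii)] If $S$ consists of regression trees with at most $J$ axis-parallel splits, then $V\leq(J+1)^2(4d+5)\log m$.
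\item[(iii)] If $\sum_{j=1}^ng_j(x)^2\leq C_1$ for all $x$, then $V\leq C_1$.
\end{itemize}
\end{proposition}

Polynomial size is the restriction made in \cite{BCDD}. Case (ii) contains the weak learners in the experiments of \cite{XLWX}, and case (iii) is \cite[Assumption 1]{LWX}. In the last two cases $n$ is arbitrary. The next proposition shows that some condition on the dictionary is unavoidable.

\begin{proposition}\label{counter}
Let $d=M=\mathcal B=u=1$, $f_0=0$ and $r>0$. There is no constant $C$ such that (\ref{original}) holds for all $m$, $k$, $t$, $S$ and all $\rho$ satisfying (\ref{prior}). This remains so if every $g\in S$ is required to satisfy $\|g\|=\|g\|_m=1$.
\end{proposition}

\section{Proofs}

Throughout this section $K=M+\mathcal B$. We use McDiarmid's inequality \cite{McDiarmid}: if a function $Z$ of $m$ independent random variables changes by at most $b$ when any one variable is changed, then for $\varepsilon>0$,
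\begin{equation}\label{mcd}
\mathbf P\{Z>\mathbf EZ+\varepsilon\}\leq\exp\left(-\frac{2\varepsilon^2}{mb^2}\right).
\end{equation}

The first lemma is deterministic and exhibits the penalty.

\begin{lemma}\label{penalty}
If $h\in\operatorname{span}(S)$ and $\|h\|_1,\|f_0\|_1\leq\mathcal B$, then for every $k\geq1$,
$$
\mathcal E_D(f_k)+\frac{\|f_k\|_1^2}{k+u}\leq\mathcal E_D(h)+\frac{8uK^2}{k+u}.
$$
\end{lemma}

\begin{IEEEproof}
Put $\lambda=1/(k+u)$ and
$$
a_j=\mathcal E_D(f_j)+\lambda\|f_j\|_1^2-\mathcal E_D(h).
$$
Fix $1\leq j\leq k$. Write $\alpha=\alpha_j\in[2\lambda,1]$, $v=y-f_{j-1}$ and $s=(1-\alpha)v+\alpha y$. Then $\beta:=\beta_j=\langle s,g_j^*\rangle_m$ and $y-f_j=s-\beta g_j^*$. Since $|\langle y,g\rangle_m|\leq M$, the selection rule gives, for every $g\in S$,
$$
|\langle s,g\rangle_m|\leq(1-\alpha)|\langle v,g_j^*\rangle_m|+\alpha M\leq|\beta|+2\alpha M.
$$
Also $s-\alpha h=(1-\alpha)v+\alpha(y-h)$. Thus $\|g_j^*\|_m\leq1$, convexity and (\ref{dual}) yield
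\begin{align*}
\mathcal E_D(f_j)&\leq\|s\|_m^2-\beta^2\\
&\leq\|s-\alpha h\|_m^2+2\alpha\langle s,h\rangle_m-\beta^2\\
&\leq(1-\alpha)\mathcal E_D(f_{j-1})+\alpha\mathcal E_D(h)\\
&\qquad+2\alpha\mathcal B(|\beta|+2\alpha M)-\beta^2.
\end{align*}
Convexity applied to $f_j=(1-\alpha)f_{j-1}+\alpha(\beta g_j^*/\alpha)$, together with $\lambda/\alpha\leq1/2$, gives
$$
\lambda\|f_j\|_1^2\leq(1-\alpha)\lambda\|f_{j-1}\|_1^2+\beta^2/2.
$$
Add these two estimates and use $2\alpha\mathcal B|\beta|-\beta^2/2\leq2\alpha^2\mathcal B^2$. The result is
$$
a_j\leq(1-\alpha_j)a_{j-1}+2\alpha_j^2K^2.
$$
With $A=8uK^2$, induction now shows that $a_j\leq A/(j+u)$ for $0\leq j\leq k$. Indeed, $a_0\leq2K^2\leq A/u$, and for $p=j+u\geq2$,
$$
a_j\leq\frac{p-2}{p}\cdot\frac A{p-1}+\frac A{p^2}
=\frac Ap\Big(1-\frac1{p-1}+\frac1p\Big)\leq\frac Ap.
$$
The case $j=k$ is the assertion.
\end{IEEEproof}

The second lemma shows that the penalty absorbs the sample error. All suprema below run over $\operatorname{span}(S)$. They are finite because of the quadratic penalty, and measurable because they can be restricted to rational coefficients.

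\begin{lemma}\label{sample}
For $\lambda>0$, the random variable
$$
U=\sup_f\left\{\mathcal E(\pi_Mf)-\mathcal E_D(\pi_Mf)-\lambda\|f\|_1^2\right\}
$$
satisfies $\mathbf EU\leq16M^2V/(\lambda m)$.
\end{lemma}

\begin{IEEEproof}
Let $\ell_i(f)=(\pi_Mf(x_i)-y_i)^2$, and define $\ell_i'(f)$ in the same way from an independent copy of $D$. By Jensen's inequality and the exchangeability of $\ell_i$ and $\ell_i'$,
\begin{align*}
\mathbf EU&\leq\mathbf E\sup_f\Big\{\frac1m\sum_{i=1}^m\sigma_i(\ell_i'(f)-\ell_i(f))-\lambda\|f\|_1^2\Big\}\\
&\leq\mathbf E\sup_f\Big\{\frac2m\sum_{i=1}^m\sigma_i\ell_i(f)-\lambda\|f\|_1^2\Big\}.
\end{align*}
The second step assigns half of the penalty to each sample.

We may replace $\ell_i(f)$ by $4Mf(x_i)$, one index at a time, without decreasing the last expectation. To see this, fix all variables except $\sigma_i$ and collect the remaining terms in $H(f)$. Twice the average over $\sigma_i$ is
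$$
\sup_{f,\tilde f}\Big\{H(f)+H(\tilde f)+\frac2m\big(\ell_i(f)-\ell_i(\tilde f)\big)\Big\}.
$$
Here $\ell_i(f)-\ell_i(\tilde f)\leq4M|f(x_i)-\tilde f(x_i)|$. After this bound is inserted, the absolute value can be dropped by the symmetry between $f$ and $\tilde f$, which gives the replacement.

Finally, (\ref{dual}) and the inequality $bz-\lambda z^2\leq b^2/(4\lambda)$ give
\begin{align*}
\mathbf EU&\leq\mathbf E\sup_f\left\{8M\langle\sigma,f\rangle_m-\lambda\|f\|_1^2\right\}\\
&\leq\frac{16M^2}{\lambda}\,\mathbf E\max_{g\in S}\langle\sigma,g\rangle_m^2,
\end{align*}
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
The left side of (\ref{bound}) is at most $4M^2$, so we may assume $u\leq k$. Take $h$ from (\ref{prior}) and $\lambda=1/(k+u)$, and put $Z=U+\mathcal E_D(h)-\mathcal E(h)$. Clipping does not increase $\mathcal E_D$, so Lemma \ref{penalty} gives
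\begin{align*}
\mathcal E(\pi_Mf_k)&\leq\mathcal E_D(f_k)+\lambda\|f_k\|_1^2+U\\
&\leq\mathcal E(h)+8uK^2/k+Z.
\end{align*}
By (\ref{excess}) and (\ref{prior}), $\mathcal E(h)\leq\mathcal E(f_\rho)+K^2n^{-2r}$. Since $h$ does not depend on $D$, Lemma \ref{sample} gives $\mathbf EZ=\mathbf EU\leq32K^2kV/m$. Changing one observation changes $Z$ by at most $(4M^2+K^2)/m\leq5K^2/m$. By (\ref{mcd}), with probability at least $1-t$,
$$
Z-\mathbf EZ\leq4K^2\sqrt{\frac{\log(1/t)}m}\leq2K^2\Big(\frac1k+\frac km\log\frac1t\Big).
$$
Adding these bounds proves (\ref{bound}).

To obtain (\ref{original}), note that $3u^2+14u+20\geq(3u+8)(u+1)$ and $e^z\geq ez$. Hence
$$
\Gamma_u\geq2^{1+3u/8}\geq\tfrac34(e\log2)\,u\geq u.
$$
Both $\log m$ and $\log(2/t)$ are at least $\log2$, so $V\leq c\log m$ implies $32V+2\log(1/t)\leq(47c+3)\log m\log(2/t)$.
\end{IEEEproof}

It remains to prove the two statements about dictionaries.

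\begin{IEEEproof}[Proof of Proposition \ref{examples}]
(i) Condition on $D$. By (\ref{mcd}) with $b=2/m$ and a union bound,
$$
\mathbf P\Big\{m\max_{g\in S}\langle\sigma,g\rangle_m^2>\tau\Big\}\leq\min\{1,2ne^{-\tau/2}\}.
$$
Integration over $\tau>0$ gives $V\leq2\log(2n)+2$. The second claim follows from $2\log2+2\leq5\log m$.

(ii) The proof of (i) uses only the number of distinct vectors $(g(x_i))_{i=1}^m$. Intervals cut out at most $1+m(m+1)/2\leq m^2$ subsets of $m$ points on a line, so indicators of axis-parallel boxes give at most $m^{2d}$ vectors. For these indicators the bound is therefore $(4d+5)\log m$. Each tree in $S$ is a combination of at most $J+1$ of them with coefficients in $[-1,1]$, which costs a factor $(J+1)^2$.

(iii) Bound the maximum by the sum over $S$ and use $m\mathbf E\langle\sigma,g\rangle_m^2=\mathbf Eg(X)^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{counter}]
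We use the standard no-free-lunch construction. Let $X$ be uniform on $\mathcal X=\{1,\dots,2m\}$, let $S$ consist of all $n=4^m$ functions from $\mathcal X$ to $\{-1,1\}$, and let $Y=g(X)$ with $g\in S$. Then (\ref{prior}) holds with $h=f_\rho=g$ and $\mathcal B=1$. Write $\Delta=\mathcal E(\pi_1f_k)-\mathcal E(f_\rho)$ and take $k=\lceil\sqrt m\rceil$.

Draw $g$ uniformly from $S$. Given $D$, the values of $g$ at the unobserved points are fair signs, and these points make up at least half of $\mathcal X$. The average of $\Delta$ is thus at least $1/2$, so $\mathbf E\Delta\geq1/2$ for some fixed $g$. On the other hand, $\Delta\leq4$, so (\ref{original}) with $t=1/16$ would give $\mathbf E\Delta\leq1/4+o(1)$ as $m\to\infty$. This is a contradiction.
\end{IEEEproof}

\section{Conclusion}

The shrinkage degree $\alpha_k$ acts in $L_2$-RBoosting as a squared $l^1$ penalty of weight $\alpha_k/2$. Carrying this penalty through the induction for the empirical risk reduces the generalization error bound of Xu et al.\ to one Rademacher estimate and McDiarmid's inequality. The resulting bound holds for every iteration number and every $u$. It is linear in $u$, and its sample error depends on the dictionary only through $V$.

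\end{document}
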